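# SEMI-INFINITE LINEAR PROGRAMMING ON AN INTERVAL VIA POLYLOGARITHMIC NONNEGATIVE BASES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many nonnegative basis functions are needed to replace a continuum of linear constraints indexed by an interval. Averaging the constraints against $q$ such functions leaves an error $\Omega(q^{-2})$, even for quadratic data. We show that nonnegativity does not force this barrier. We construct $n\log^{O(1)}(n/\epsilon)$ nonnegative functions whose nonnegative combinations include every polynomial of degree $n$ with values in $[\epsilon,1]$. Consequently, univariate polynomial constraints and the positive semidefinite Toeplitz cone have linear $\epsilon$-approximations of this size. Analytic constraints need only $\log^{O(1)}(1/\epsilon)$ inequalities. The construction also gives an exact formulation of size $(n\log m)^{O(1)}$ for the $n$-dimensional cyclic polytope on $m$ consecutive integers, improving on $O(\log m)^{\lfloor n/2\rfloor}$. For online semi-infinite linear programming with analytic data, $\log^{O(1)}T$ nonnegative prices give $O(\sqrt T)$ regret with no constraint violation.

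## 1 INTRODUCTION

A semi-infinite linear program has one inequality for each value of an index $s$, such as a time, a frequency or an uncertain parameter. In the online version, columns are accepted or rejected as they arrive. Anonymous (2026), which we call the source paper, runs such a program with $q$ prices by averaging the constraints against nonnegative functions $\Phi=(\phi_1,\dots,\phi_q)^\top$; see also Zong & Jiang (2026). Feasibility for the original constraints rests there on an assumed approximation property. How large the basis must be is left open.

The difficulty is that nonnegativity seems to cancel the benefit of smoothness. Signed combinations of $O(\log(1/\epsilon))$ polynomials approximate an analytic function within $\epsilon$, whereas positive linear approximation saturates at second order (Korovkin, 1960). A slack function can nearly vanish at many unknown points. Every term in a nonnegative representation must then nearly vanish at all of them.

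We overcome this with two changes. First, we use the basis to represent the slack of the constraints. Second, we use nonlocal basis functions. Each repeats a Bernstein polynomial on many dyadic intervals, selected by short hashes of the binary digits of $s$.

**Table 1:** Numbers of inequalities in linear formulations. Here $n$ is the degree and $\epsilon$ is the error.

| Work | Constraint family | Size |
|---|---|---|
| Source paper's projection | quadratic, interval | $\Omega(\epsilon^{-1/2})$, by Proposition 1 |
| Ben-Tal & Nemirovski (2001) | degree 1, circle | $O(\log(1/\epsilon))$ |
| Bogomolov et al. (2015) | degree $n$, $m$ grid points, exact | $O(\log m)^{\lfloor n/2\rfloor}$ |
| This work | degree $n$, $m$ grid points, exact | $(n\log m)^{O(1)}$ |
| This work | degree $n$, interval or circle | $n\log^{O(1)}(n/\epsilon)$ |
| This work | analytic, interval | $\log^{O(1)}(1/\epsilon)$ |

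**Contributions.** Our main result is a single nonnegative basis for all sufficiently positive polynomials of degree $n$, with size polynomial in $n$ and in the number of bits of accuracy (Theorem 1). The dependence on $n$ can be made nearly linear, which is optimal up to logarithmic factors (Theorem 2).

Second, we deduce that nonnegative approximation on an interval attains the rates of unrestricted polynomial approximation, up to this overhead. We also obtain the linear formulations in Table 1 (Corollaries 1 and 2).

Third, we use the basis in an online algorithm that satisfies every original constraint (Theorem 3).

**Relation to prior work.** Ben-Tal & Nemirovski (2001) approximate the $n$-dimensional second-order cone with $O(n\log(1/\epsilon))$ inequalities. Their result does not apply to nonnegative polynomials of high degree, which have no second-order cone representation (Averkov, 2019). The closest result we know is that of Bogomolov et al. (2015), who multiply representations of quadratic factors. Its size is exponential in $n$. At the degrees needed for analytic data, it is larger than the grid itself. Appendix A discusses further work and the origins of our tools.

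## 2 PROBLEM FORMULATION

Let $\mathcal S=[0,1]$. Round $t$ reveals a reward $r_t\ge0$ and a continuous function $a_t:\mathcal S\to\mathbb R_+$. Given a budget function $d$, the offline problem is

$$
\mathrm{OPT}=\max_{x\in[0,1]^T}\Big\{\sum_t r_tx_t:\ \sum_t a_t(s)x_t\le Td(s)\quad\forall s\in\mathcal S\Big\}.\tag{1}
$$

The pairs $(r_t,a_t)$ are i.i.d. with an unknown law. A policy chooses $x_t$ in round $t$, and its regret is $\mathbb E[\mathrm{OPT}-\sum_t r_tx_t]$.

A *nonnegative basis* is a list $\Phi$ of $q$ nonnegative functions, not necessarily linearly independent. The *size* of a linear formulation is its number of inequalities. As usual, equations and auxiliary variables are allowed.

The source paper replaces the constraints of (1) by their averages against $\phi_1,\dots,\phi_q$. This method saturates for every basis.

**Proposition 1 (Saturation).** *For any $q$ probability measures on $[0,1]$, there is an instance with quadratic $a_t$ and constant $d$, both valued in $[0,1]$, with the following property. Every optimal solution of the $q$ averaged constraints violates (1) by at least $T/(8q^2)$.*

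Thus the averaged constraints need $q=\Omega(T^{1/4})$ to guarantee violation $O(\sqrt T)$.

## 3 NONNEGATIVE APPROXIMATION WITHOUT SATURATION

Throughout, $C$ and the exponents written $O(1)$ are absolute constants. Let $\mathcal G_L=\{i2^{-L}:0\le i<2^L\}$.

**Theorem 1 (A basis of polynomial size).** *For all integers $n,L\ge2$, there is a nonnegative basis $\Phi$ on $[0,1]$ with $q\le(nL)^C$ such that every real polynomial $p$ of degree at most $n$ satisfies the following.*

*(a) If $p\ge0$ on $\mathcal G_L$, then $p=\Phi^\top c$ on $\mathcal G_L$ for some $c\in\mathbb R^q_+$.*

*(b) If $\min_{[0,1]}p\ge16n^32^{-L}\|p\|_\infty$, then $p=\Phi^\top c$ on $[0,1]$ for some $c\in\mathbb R^q_+$.*

**Theorem 2 (Nearly linear size).** *For $n\ge1$ and $0<\epsilon\le1/2$, there is a nonnegative basis on $[0,1]$ with*

$$
q\le Cn\log^C(2n/\epsilon)
$$

*whose nonnegative combinations include every polynomial $p$ of degree at most $n$ with $\min p\ge\epsilon\|p\|_\infty$. The same holds for trigonometric polynomials on the circle.*

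Any such basis spans all polynomials of degree at most $n$, so $q\ge n+1$ is necessary.

Let $E_n(u)$ be the uniform distance from $u$ to the polynomials of degree at most $n$.

**Corollary 1 (Approximation rates).** *With the basis of Theorem 2, every continuous $u\ge0$ admits $c\ge0$ such that*

$$
0\le\Phi^\top c-u\le2E_n(u)+6\epsilon\|u\|_\infty.
$$

For bounded sets of $C^\alpha$ functions, $E_n=O(n^{-\alpha})$, so the error is $q^{-\alpha}$ up to logarithms. For functions analytic and uniformly bounded in a fixed complex neighborhood of $[0,1]$, $E_n$ decays geometrically. Error $\epsilon$ then needs only $q=O(\log^{O(1)}(1/\epsilon))$.

### 3.1 From Bases to Linear Programs

For a nonnegative basis, define

$$
\mathcal W=\mathbb R^q_+\cap\operatorname{span}\{\Phi(s):s\in\mathcal S\},\qquad
\lambda_w(\Phi^\top c)=c^\top w\quad(w\in\mathcal W).
$$

The functional $\lambda_w$ is well defined because it is a linear combination of point evaluations. Put $\mathcal W_1=\{w\in\mathcal W:\lambda_w(1)=1\}$. This polyhedron has size $q$.

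**Corollary 2 (Linear formulations).**

*(a) With the basis of Theorem 2, every $p$ of degree at most $n$ satisfies*

$$
\max p\le\max_{w\in\mathcal W_1}\lambda_w(p)\le\max p+2\epsilon(\max p-\min p).
$$

*(b) Among Hermitian Toeplitz matrices of order $n+1$ with unit diagonal, there is a polytope with a formulation of the same size that contains $\{X\succeq0\}$ and lies in $\{X\succeq-2(n+1)\epsilon I\}$.*

*(c) For $n\ge2$ and $m\ge4$, the cyclic polytope $\operatorname{conv}\{(i,i^2,\dots,i^n):1\le i\le m\}$ has an exact formulation of size $(n\log m)^{O(1)}$.*

## 4 A HASHED SUBDIVISION BASIS

Adaptive bisection writes a positive polynomial as a short nonnegative sum of Bernstein polynomials on dyadic intervals. However, the intervals depend on the polynomial, and there are exponentially many candidates. We replace each interval by a larger *cell* from a fixed family of polynomial size. This creates unwanted copies of each piece. We arrange that the copies fall only where the polynomial is much larger, and then cancel them exactly.

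### 4.1 The Subdivision Tree

For $s\in[0,1]$, let

$$
\iota_j(s)=\min\{\lfloor2^js\rfloor,2^j-1\},\qquad \xi_j(s)=2^js-\iota_j(s).
$$

The $j$th *digit* of $s$ is $\iota_j(s)-2\iota_{j-1}(s)$. A *node* $v$ of depth $j$ is a level set of $\iota_j$. It has index $\iota(v)$ and length $|v|=2^{-j}$. Its ancestor at depth $i$ is $v_i$, and we count $v$ among its own ancestors.

Fix a nonzero real polynomial $p(s)=\alpha\prod_i(s-z_i)$ of degree at most $n$. For a node $v$ of depth $j$, the function

$$
p_v(s)=p\big(2^{-j}(\iota(v)+\xi_j(s))\big)
$$

copies $p|_v$ to every node of that depth. Its *Bernstein coefficients* are its coefficients in the functions $\beta_k(\xi_j(s))$, where $\beta_k(\xi)=\binom nk\xi^k(1-\xi)^{n-k}$. Define

$$
\rho_i(v)=\max\{|v|,\operatorname{dist}(z_i,v)\},\qquad
\nu_i(v)=\frac{|v|}{\rho_i(v)},\qquad N(v)=\sum_i\nu_i(v),
$$

$$
F(v)=|\alpha|\prod_i\rho_i(v),\qquad H(v)=|\alpha|\prod_i\sup_{s\in v}|s-z_i|.
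$$

Thus $N(v)$ is a weighted count of the roots near $v$. Starting from $[0,1]$, bisect every node with depth less than $L$ and $N>1/4$. Call the resulting tree $\mathcal T$.

**Lemma 1 (Root counts).** *Let $y\subseteq x$ be nodes of depths $E\ge a$.*

*(a) We have $N(y)\le N(x)\le n$. If $N(x)>0$ and $\theta>0$, at most $49\theta^{-2}$ nodes of any one depth inside $x$ have $N\ge\theta N(x)$. Moreover, $|\mathcal T|\le Z:=1600n^2L$.*

*(b) $F(y)\ge F(x)\,2^{-\sum_{a\le j<E}N(y_j)}$.*

*(c) $H(y)\le F(x)\,2^{4N(x)-\sum_{a\le j\le E}N(y_j)}$.*

*(d) The Bernstein coefficients of $p_y$ have absolute value at most $H(y)$. If $N(y)\le1/4$ and $p\ge0$ at the left endpoint of $y$, they are all at least $F(y)/2$.*

### 4.2 Blocks of Digits

A *block* is a set of digit positions $I=(a,b]=\{a+1,\dots,b\}$ whose length is a power of two dividing $a$. Let $I=I^0\subset I^1\subset\cdots$ be the blocks containing $I$, and write $b^k$ for the right end of $I^k$.

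Put $\kappa=\log_2(2Z)$, and let $v\in\mathcal T$ have depth $D$. A block $I=(a,b]$ is *complete* at $v$ if $b\le D$. A complete block is *settled* if

$$
\sum_{j=a}^D N(v_j)\ge\kappa+7|I|N(v_a).\tag{2}
$$

Let $\mathcal K(v)$ consist of the complete blocks that are not strictly contained in a settled block. The cell of $v$ will store one hash for each of them.

**Lemma 2 (Few blocks).** *There is $k_0=O(\log(nL))$, independent of $p$, with $|\mathcal K(v)|\le k_0$ for all $v\in\mathcal T$.*

### 4.3 Hashes and Cells

Let $\pi$ be the least prime modulo which distinct nodes of $\mathcal T$ of equal depth have distinct indices. The product of the index differences is less than $2^{LZ^2}$. Hence $\pi\le P$, where $P=(nL)^{O(1)}$ is the $(LZ^2)$th prime.

A *table* $h$ assigns an infinite binary string $h_I(r)$ to each block $I\subseteq(0,L]$ and each integer $0\le r<P$. For $I=(a,b]$, write $h_I[s]=h_I(\iota_b(s)\bmod\pi)$. This is constant on any node $v$ of depth at least $b$, where we denote it by $h_I[v]$.

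Let $v\in\mathcal T$ have depth $b$. A node $y\in\mathcal T$ of depth $b^k$ is a *$k$-target* of $(I,v)$ if

$$
y_a=v_a,\qquad y_b\ne v,\qquad N(y)\ge4^{-k}N(v_a).
$$

If $|I|=1$, the sibling of $v$ always counts as a $0$-target. The next lemma separates $v$ from all its targets with $O(\log(nL))$ bits in total.

**Lemma 3 (Short hashes).** *There is a list of $(nL)^{O(1)}$ tables, independent of $p$, with the following property. For each $p$, there are a table in the list and integers $\ell(I,v)\ge0$, one for each block $I=(a,b]$ and each $v\in\mathcal T$ of depth $b$, such that:*

*(a) For every $v\in\mathcal T$,*
$$\sum_{I=(a,b]\in\mathcal K(v)}\ell(I,v_b)\le\ell_0:=14k_0+2\kappa.$$

*(b) Suppose $v\in\mathcal T$ has depth at least $b^k$ and $y$ is a $k$-target of $(I,v_b)$. Then for some $l\le k$, the strings $h_{I^l}[y]$ and $h_{I^l}[v]$ differ within their first $\ell(I^l,v_{b^l})$ bits.*

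Fix this table and these lengths. For $v\in\mathcal T$ of depth $D$, the *cell* $B_v$ consists of the points $s$ such that

- $\iota_D(s)\equiv\iota(v)\pmod\pi$, and
- $h_I[s]$ and $h_I[v]$ share their first $\ell(I,v_b)$ bits for every $I=(a,b]\in\mathcal K(v)$.

Then $v\subseteq B_v$, and the root has cell $[0,1]$. For a nonroot node $v$, let $A_v$ consist of the points in its parent's cell whose $D$th digit equals that of $v$.

**Lemma 4 (Cells).**

*(a) All cells belong to a family of $(nL)^{O(1)}$ sets that does not depend on $p$.*

*(b) $A_v\subseteq B_v$ for every nonroot $v\in\mathcal T$.*

*(c) Let $v\in\mathcal T$, and let $J\not\subseteq v$ be a leaf of $\mathcal T$. If $B_y\cap B_v\neq\emptyset$ for every ancestor $y$ of $J$, then $J$ has depth less than $L$ and $F(J)\ge2ZH(v)$.*

The basis of Theorem 1 consists of all functions

$$
\mathbf 1_E(s)\,\beta_k(\xi_j(s)),\qquad 0\le k\le n,\quad0\le j\le L.\tag{3}
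$$

Here $E$ ranges over Boolean combinations of at most six sets, each of which belongs to the family in Lemma 4(a) or prescribes one of the first $L$ digits. There are $(nL)^{O(1)}$ such functions.

## 5 A PROJECTED FIRST-ORDER ALGORITHM WITH EXACT FEASIBILITY

Let $\chi_j(s)=\cos(j\arccos(2s-1))$ be the Chebyshev polynomials on $[0,1]$.

**Assumption 1 (Analytic data).** There are known constants $\bar r,\underline d,M>0$ and $\varrho>1$ such that $r_t\le\bar r$ and $d\ge\underline d$. Each $a\in\{d,a_1,\dots,a_T\}$ has an expansion $\sum_j\hat a_j\chi_j$ with $|\hat a_j|\le M\varrho^{-j}$.

For $T\ge2$, choose $n=O(\log T)$ so that truncation at degree $n$ has error at most $1/T$. Set

$$
\psi(s)=\big(\chi_j(s)/(j+1)\big)_{j\le n},\qquad c(a)=\big((j+1)\hat a_j\big)_{j\le n}.
$$

Then $\|\psi(s)\|_2\le2$. Also, $\|c(a)\|_2\le G$ and $\|a\|_\infty\le\bar a$ for constants $G,\bar a$ depending only on $M,\varrho$.

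Take the basis of Theorem 2 with $\epsilon=1/T$, and put $\Lambda=\bar r/\underline d$. Define the polytopes

$$
\mathcal Y=\{\lambda_w(\psi):w\in\mathcal W_1\},\qquad\mathcal D=\operatorname{conv}(\{0\}\cup\Lambda\mathcal Y).
$$

**Algorithm 1** Projected gradient over the lifted price set

1. Initialize $y_1=0$ and $\gamma=3\Lambda/(G\sqrt T)$. For $t=1,\dots,T$, perform steps 2–4.
2. If $\max_{y\in\mathcal Y}y^\top\big(\sum_{i<t}c(a_i)x_i-Tc(d)\big)>-(\bar a+2)$, reject all remaining arrivals and stop.
3. Observe $(r_t,a_t)$ and set $x_t=\mathbf 1\{r_t>c(a_t)^\top y_t\}$.
4. Set $g_t=c(d)-c(a_t)x_t$ and $y_{t+1}=\Pi_{\mathcal D}(y_t-\gamma g_t)$.

**Theorem 3 (Regret and exact feasibility).** *Under Assumption 1, Algorithm 1 uses a basis of size $O(\log^{O(1)}T)$, satisfies all constraints of (1) on every sample path, and has regret at most $12\Lambda G\sqrt T+O(1)$.*

The regret analysis is the stopping-time argument of Balseiro et al. (2023). Comparable regret is available with a fine grid or a semidefinite price set. The new feature is a polyhedral price set of polylogarithmic size.

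## 6 CONCLUSION

On an interval, requiring both the basis and the coefficients to be nonnegative costs only a factor polylogarithmic in $n/\epsilon$. This gives the source paper's approach exact feasibility with polylogarithmically many prices. It also extends fast polyhedral approximation to univariate polynomial constraints of every degree.

The result has three limitations. The exponent $C$ from our proof is very large, so the construction is not yet practical. The hash tables are chosen at random. Finally, the proof needs a one-dimensional index set, since zeros in several variables need not be isolated and the subdivision tree can be exponentially large.

## REFERENCES

Anonymous. Online semi-infinite linear programming via nonnegative function approximation. Manuscript under review, 2026.

G. Averkov. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. *SIAM J. Appl. Algebra Geom.*, 3, 2019.

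S. Balseiro, H. Lu, and V. Mirrokni. The best of many worlds: Dual mirror descent for online allocation problems. *Oper. Res.*, 71, 2023.

A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, 26, 2001.

Y. Bogomolov, S. Fiorini, A. Maksimenko, and K. Pashkovich. Small extended formulations for cyclic polytopes. *Discrete Comput. Geom.*, 53, 2015.

F. Boudaoud, F. Caruso, and M.-F. Roy. Certificates of positivity in the Bernstein basis. *Discrete Comput. Geom.*, 39, 2008.

G. Braun, S. Fiorini, S. Pokutta, and D. Steurer. Approximation limits of linear programs (beyond hierarchies). *FOCS*, 2012.

S. Dantchev, B. Martin, and M. Rhodes. Tight rank lower bounds for the Sherali–Adams proof system. *Theoret. Comput. Sci.*, 410, 2009.

M. Datar, A. Gionis, P. Indyk, and R. Motwani. Maintaining stream statistics over sliding windows. *SIAM J. Comput.*, 31, 2002.

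H. Fawzi. On polyhedral approximations of the positive semidefinite cone. arXiv:1811.09649, 2018.

H. Fawzi, J. Saunderson, and P. Parrilo. Sparse sums of squares on finite abelian groups and improved semidefinite lifts. *Math. Program.*, 160, 2016.

R. Karp and M. Rabin. Efficient randomized pattern-matching algorithms. *IBM J. Res. Dev.*, 31, 1987.

P. Korovkin. *Linear Operators and Approximation Theory*. Hindustan Publishing, 1960.

M. Kwan, L. Sauermann, and Y. Zhao. Extension complexity of low-dimensional polytopes. *Trans. Amer. Math. Soc.*, 375, 2022.

I. Newman. Private vs. common random bits in communication complexity. *Inform. Process. Lett.*, 39, 1991.

M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.*, 43, 1991.

Y. Zong and J. Jiang. Online semi-infinite linear programming: Efficient algorithms via function approximation. arXiv:2603.16200, 2026.

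## A RELATED LITERATURE

**Extended formulations.** The passage from nonnegative representations to linear formulations in Section 3.1 is due to Yannakakis (1991). General semidefinite constraints have no polynomial-size linear approximations (Braun et al., 2012; Fawzi, 2018), so the Toeplitz structure in Corollary 2(b) matters. Small *semidefinite* formulations of trigonometric cyclic polytopes are known (Fawzi et al., 2016). Kwan et al. (2022) reuse one nonnegative factor in distant regions, where large slack absorbs the error. Our cells use this idea across many scales.

**Positivity certificates.** Boudaoud et al. (2008) obtain short certificates by Bernstein subdivision. Their subdivision depends on the polynomial, whereas our basis does not. Identity (6) below resembles the simulation of bounded-width resolution by Sherali–Adams proofs (Dantchev et al., 2009).

**Hashing.** Residues modulo a prime are the fingerprints of Karp & Rabin (1987). Coarsening old blocks is reminiscent of exponential histograms (Datar et al., 2002). The reduction to a short list of tables follows Newman (1991).

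## B OMITTED PROOFS

### B.1 Proof of Proposition 1

Some $s_0\in[0,1]$ is at distance at least $1/(2q)$ from the means of all $q$ measures. Take $r_t=1$, $a_t(s)=1-(s-s_0)^2$ and $d=1/2$. By Jensen's inequality, each average of $a_t$ is at most $1-1/(4q^2)$. The averaged constraints therefore permit $\sum_tx_t=T/2+T/(8q^2)$. The constraint at $s_0$ requires $\sum_tx_t\le T/2$. ∎

### B.2 Proof of Lemma 1

**(a)** The quantity $\nu_i=\min\{1,|v|/\operatorname{dist}(z_i,v)\}$ cannot increase when $v$ shrinks. This gives monotonicity.

Consider $k$ distinct nodes of the same length $\delta$ inside $x$. If $\nu_i(x)<1$, their values of $\nu_i$ sum to at most $k\delta/\operatorname{dist}(z_i,x)\le\nu_i(x)$. If $\nu_i(x)=1$, ordering the nodes by distance from $\operatorname{Re}z_i$ bounds the sum by

$$3+2\sum_{t\le k}1/t\le7\sqrt k.$$

Their values of $N$ therefore sum to at most $7\sqrt kN(x)$. If each is at least $\theta N(x)$, then $k\le49\theta^{-2}$.

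Taking $x=[0,1]$ and $\theta=1/(4n)$ shows that $\mathcal T$ has at most $784n^2$ internal nodes at each depth. Hence $|\mathcal T|\le1+1568n^2L\le Z$.

**(b)** On passing to a child, $\rho_i$ does not decrease if $\nu_i<1$. It decreases by a factor at most two if $\nu_i=1$. Multiply over roots and steps.

**(c)** Fix $i$, and let $k$ be the number of $j\in[a,E]$ with $\nu_i(y_j)=1$. These indices form an initial segment. Once $\nu_i<1$, it at least halves at each step. Hence

$$\sum_{j=a}^E\nu_i(y_j)\le k+2\nu_i(x).$$

If $k\ge1$, then $\nu_i(x)=1$ and $\sup_{s\in y}|s-z_i|\le2|y_{a+k-1}|=2^{2-k}\rho_i(x)$. If $k=0$, this supremum is at most $(1+\nu_i(x))\rho_i(x)$. In both cases it is at most

$$
\rho_i(x)2^{2\nu_i(x)-k}\le\rho_i(x)2^{4\nu_i(x)-\sum_{j=a}^E\nu_i(y_j)}.
$$

Multiply over $i$.

**(d)** Write $p_y=\alpha\prod_{i=1}^n(e_i(1-\xi)+e_i'\xi)$, where $e_i,e_i'$ are the values of $s-z_i$ at the endpoints of $y$. If $\deg p<n$, pad the product with factors having $e_i=e_i'=1$. The $k$th Bernstein coefficient is the average, over $k$-element sets $S$, of

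$$\alpha\prod_{i\in S}e_i'\prod_{i\notin S}e_i.$$

Each such product has modulus at most $H(y)$.

Now suppose $N(y)\le1/4$. For each root, $|e_i|\ge\rho_i(y)$ and $|e_i'/e_i-1|\le\nu_i(y)$. The value $p_0=\alpha\prod e_i$ at the left endpoint is nonnegative, so $p_0\ge F(y)$. Each product differs from $p_0$ by at most $(e^{1/4}-1)p_0\le p_0/2$. ∎

### B.3 Proof of Lemma 2

Let $v$ have depth $D\ge1$. Write $N_j=N(v_j)$ and $U_j=\sum_{i=j}^DN_i$, and put $\tau_j=U_j/N_j$ for $j<D$. Note that $1/4<N_j\le n$ for $j<D$.

There are at most $1+\log_2L$ maximal complete blocks. Every other member of $\mathcal K(v)$ is half of an unsettled complete block. It thus suffices to count unsettled complete blocks $I=(a,b]$ with $|I|\ge2$.

If $U_a<2\kappa$, then $D-a<8\kappa$. Distinct blocks have distinct midpoints, so there are at most $8\kappa$ blocks of this kind. For each remaining block, the failure of (2) gives $\tau_a<14|I|$. We split these into two cases.

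**Case 1: $\tau_j\le28|I|$ for all $a\le j<b$.** Give a complete block $(a',b']$ the mass $\sum_{a'\le j<b'}1/\tau_j$. Both halves of $I$ have mass at least $1/56$. The complete blocks of mass at least $1/56$ form a forest whose leaves are disjoint, and $I$ has two children in this forest. The number of such $I$ is at most the number of leaves, hence at most

$$
56\sum_{j<D}\frac{N_j}{U_j}\le56\Big(1+\ln\frac{U_0}{U_{D-1}}\Big)\le56\big(1+\ln(4n(L+1))\big).
$$

Here we used $N_j/U_j\le\ln(U_j/U_{j+1})$ for $j<D-1$.

**Case 2: $\tau_j>28|I|$ for some $a<j<b$.** Between $a$ and $j$, the sequence $\log_2\tau$ rises across the unit interval $(\log_2(14|I|),\log_2(28|I|))$. Blocks of equal length use disjoint steps of the sequence. Blocks of different lengths use disjoint unit intervals. Their number is therefore at most the total upward variation of $\log_2\tau$. Since $U_j$ and $N_j$ are nonincreasing, this is at most $\log_2(N_0/N_{D-1})\le\log_2(4n)$.

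All these counts are $O(\log(nL))$. ∎

### B.4 Proof of Lemma 3

Fix $p$, and draw all bits of a table independently and uniformly.

**Step 1: Choosing the lengths.** Process the pairs $(I,v)$, where the depth of $v$ is the right end of $I$, in order of increasing $|I|$. Each pair receives weighted tokens labelled by nodes.

- For every $k$, it receives a new token of weight $32^{-k}$ for each of its $k$-targets.
- If $|I|>1$, it also receives the tokens passed on by the two halves of $I$, each paired with the corresponding ancestor of $v$. Their weights are multiplied by $32$.

Say that a token labelled $y$ *survives $l$ bits* if $h_I[y]$ and $h_I[v]$ share their first $l$ bits. Let $\ell(I,v)$ be the least $l$ for which the surviving weight is less than one. Pass on exactly those survivors.

A token created for a $k$-target at $I$ has weight $32^{l-k}$ if it reaches $I^l$. At $I^k$ its weight would be one, so it cannot be passed on from there. This proves (b). It also shows that the label of a token is always deep enough for the required hash to be defined.

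**Step 2: Bounding the lengths.** By Lemma 1(a), a pair has at most $49\cdot16^k$ $k$-targets. It therefore receives total weight at most

$$
49\sum_{k\ge0}2^{-k}+2\cdot32<2^8.
$$

The received tokens depend only on the strings assigned to proper sub-blocks of $I$. At the depth of $v$, the ancestor of each label differs from $v$, so it has a different residue modulo $\pi$. Each token thus survives $l$ bits with conditional probability $2^{-l}$.

Reveal the functions $h_I$ one at a time, in order of increasing block length. Conditionally on everything revealed before $h_I$, Markov's inequality gives

$$
\Pr(\ell(I,v)>l)\le2^{8-l},\qquad
\mathbb E\,2^{\ell(I,v)/2}\le2^4+\sum_{l\ge8}2^{(l+1)/2}2^{8-l}<2^7.
$$

In particular, all lengths are finite almost surely. The set $\mathcal K(v)$ does not depend on the table. Multiplying the conditional bounds over its blocks shows that (a) fails at a given $v$ with probability at most $2^{7k_0-\ell_0/2}=1/(2Z)$. By a union bound, the table works for $p$ with probability at least $1/2$.

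**Step 3: One list for all polynomials.** This procedure depends on $p$ only through $\mathcal T$, the sets $\mathcal K(v)$ and the lists of targets. The tree has at most $Z$ nodes, there are fewer than $2L$ blocks, and targets have $k\le\log_2L$. These data can therefore be encoded in $R=(nL)^{O(1)}$ bits.

Draw $2R$ independent tables. With probability at least $1-2^R2^{-2R}>0$, every possible encoding is served by one of them. ∎

### B.5 Proof of Lemma 4

**(a)** A cell is specified by a table from the list, the prime $\pi$, the depth $D$, a residue, the set $\mathcal K(v)$ and the stored strings. The first four have $(nL)^{O(1)}$ possibilities.

The set $\mathcal K(v)$ is a forest rooted at the maximal complete blocks, and each of its members has zero or two children. Given $D$, a preorder traversal describes it with at most $k_0$ bits. The stored strings, with separators, form a ternary word of length at most $\ell_0+k_0$. Both lengths are $O(\log(nL))$.

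**(b)** Let $v$ have depth $D$, and let $s\in A_v$. The residue of $\iota_{D-1}(s)$ and the $D$th digit determine the residue of $\iota_D(s)$, which therefore equals that of $\iota(v)$. This also gives the hash conditions for blocks ending at $D$.

A block settled at the parent remains settled at $v$, since the sum in (2) only grows. Hence every block of $\mathcal K(v)$ ending before $D$ also belongs to $\mathcal K(v_{D-1})$. Its hash condition is the same in both cells.

**(c)** Let $v$ and $J$ have depths $D$ and $E$. If $E\ge D$, then $J_D\ne v$ has a different residue from $v$, so their cells are disjoint. Hence $E<D\le L$.

Since $J$ is a leaf, it is not an ancestor of $v$. Let $i\le E$ be the first depth with $J_i\ne v_i$. Let $I=(a,b]$ be the smallest block of $\mathcal K(v)$ containing $i$, and put $x=v_a=J_a$.

We claim that no ancestor of $J$ is a target of $(I,v_b)$. Suppose one is a $k$-target. Then $b^k\le E<D$, so $I^0,\dots,I^k$ are complete and belong to $\mathcal K(v)$. For $l\le k$, choose $s\in B_{J_{b^l}}\cap B_v$. Membership in the first cell fixes $\iota_{b^l}(s)$ modulo $\pi$, so $h_{I^l}[s]=h_{I^l}[J]$. Membership in the second shows that this string shares its first $\ell(I^l,v_{b^l})$ bits with $h_{I^l}[v]$. As this holds for every $l\le k$, it contradicts Lemma 3(b).

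The claim rules out $|I|=1$, because $J_i$ would then be the sibling of $v_b$. By minimality, the halves of $I$ do not belong to $\mathcal K(v)$. Since $I$ does, $I$ is settled.

The claim also gives $N(J_{b^k})<4^{-k}N(x)$ whenever $b^k\le E$. Using $b^{k+1}-b^k\le2^k|I|$ and the monotonicity of $N$, we obtain

$$
\sum_{a\le j<E}N(J_j)\le|I|N(x)\Big(1+\sum_{k\ge0}2^k4^{-k}\Big)=3|I|N(x).
$$

Lemma 1(b), Lemma 1(c) and (2) now give

$$
\log_2\frac{F(J)}{H(v)}\ge\sum_{j=a}^DN(v_j)-(3|I|+4)N(x)\ge\kappa.\qquad∎
$$

### B.6 Proof of Theorem 1

The case $p=0$ is trivial. Otherwise, both hypotheses imply $p\ge0$ on $\mathcal G_L$. Below, $J$ ranges over the leaves of $\mathcal T$, and $v$ over its nonroot nodes. Put $C_v=B_v\setminus A_v$.

**Step 1: Subdivision with errors.** For an internal node $y$, the sets $A_v$ of its two children partition $B_y$, and $p_y=p_v$ on $A_v$. By Lemma 4(b),

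$$
\mathbf 1_{B_y}p_y=\sum_{v\text{ child of }y}(\mathbf 1_{B_v}-\mathbf 1_{C_v})p_v.
$$

Summing over internal nodes gives

$$
p=\sum_J\mathbf 1_{B_J}p_J-\sum_v\mathbf 1_{C_v}p_v.\tag{4}
$$

**Step 2: Covering each error.** Fix $v$. Let $\mathcal T_v$ consist of the nodes all of whose nonroot ancestors $y$ satisfy $A_y\cap C_v\ne\emptyset$. It contains the root and is closed under taking ancestors. It does not contain $v$, because $A_v\cap C_v=\emptyset$.

Since $A_y\cap C_v\subseteq B_y\cap B_v$, Lemma 4(c) applies to every leaf $J$ of $\mathcal T$ that lies in $\mathcal T_v$. It gives

$$
\operatorname{depth}(J)<L,\qquad H(v)\le F(J)/(2Z).\tag{5}
$$

Let $y\in\mathcal T_v$ be internal in $\mathcal T$. A child $y'\notin\mathcal T_v$ has $A_{y'}\cap C_v=\emptyset$. Therefore

$$
\mathbf 1_{C_v\cap B_y}=\sum_{\substack{y'\in\mathcal T_v\\y'\text{ child of }y}}\big(\mathbf 1_{C_v\cap B_{y'}}-\mathbf 1_{C_v\cap C_{y'}}\big).
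$$

Summing over these $y$ and rearranging yields

$$
\sum_{J\in\mathcal T_v}\mathbf 1_{B_J}-\mathbf 1_{C_v}
=\sum_{J\in\mathcal T_v}\mathbf 1_{B_J\setminus C_v}+\sum_{\substack{y\in\mathcal T_v\\y\ne\text{root}}}\mathbf 1_{C_v\cap C_y}.\tag{6}
$$

Each $C_v$ is a Boolean combination of two cells and one digit condition. Since $\sum_k\beta_k=1$, the right side of (6) is a nonnegative combination of the functions (3).

**Step 3: Cancelling the errors.** Put $\sigma_J=\sum_{v:J\in\mathcal T_v}H(v)$. By (5) and $|\mathcal T|\le Z$, we have $\sigma_J\le F(J)/2$. Moreover, $\sigma_J=0$ when $J$ has depth $L$. Rewrite (4) as

$$
p=\sum_J\mathbf 1_{B_J}(p_J-\sigma_J)+\sum_v\mathbf 1_{C_v}(H(v)-p_v)+\sum_vH(v)\Big(\sum_{J\in\mathcal T_v}\mathbf 1_{B_J}-\mathbf 1_{C_v}\Big).
$$

The third sum is a nonnegative combination of (3) by (6). The second is one by Lemma 1(d). A leaf of depth less than $L$ has $N(J)\le1/4$, so Lemma 1(d) shows that $p_J-\sigma_J$ has nonnegative Bernstein coefficients.

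**Step 4: Leaves of depth $L$.** It remains to treat $\mathbf 1_{B_J}p_J$ for these leaves.

For (a), note that $\xi_L=0$ on $\mathcal G_L$. There $p_J$ is the nonnegative constant $p(2^{-L}\iota(J))$.

For (b), put $\delta=16n^32^{-L}$, which is at most one by hypothesis. Markov's derivative inequality gives $\|p^{(k)}\|_\infty\le(2n^2)^k\|p\|_\infty$ on $[0,1]$. For a root $z$ and $s\in[0,1]$, Taylor expansion then gives

$$
\delta\|p\|_\infty\le|p(s)-p(z)|\le\big(e^{2n^2|z-s|}-1\big)\|p\|_\infty.
$$

Hence $|z-s|\ge\delta/(4n^2)=4n2^{-L}$. Thus $N(J)\le1/4$ at depth $L$ as well, and Lemma 1(d) applies. ∎

### B.7 Proof of Theorem 2

The substitution $s=(1-\cos\vartheta)/2$, with $\vartheta\in[0,\pi]$, reduces the algebraic case to the trigonometric one. Let $g$ have degree at most $n$, scaled so that $\epsilon\le g\le1$. Write $g=\sum_jg_je_j$ in the $2n+1$ functions $1,\cos l\vartheta,\sin l\vartheta$. Then $|g_j|\le2$, so $\sum_j|g_j|\le6n$.

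Set $\eta=\epsilon/(24n)$ and $k=\lceil\log_2(1/\eta)\rceil$. Partition the circle into $4n$ equal arcs. Let $\mathsf Tf$ equal, on each arc, the degree-$k$ Taylor polynomial of $f$ at the midpoint. Each arc has half-length at most $1/n$, so

$$|e_j-\mathsf Te_j|\le1/(k+1)!\le\eta.$$

With $\sigma=\eta\sum_j|g_j|\le\epsilon/4$, we have

$$
g=(\mathsf Tg-\sigma)+\sum_j|g_j|\big(\eta+\operatorname{sgn}(g_j)(e_j-\mathsf Te_j)\big).
$$

The last sum uses only the $4n+2$ fixed nonnegative functions $\eta\pm(e_j-\mathsf Te_j)$.

Since $|\mathsf Tg-g|\le\sigma$, the first term takes values in $[\epsilon/2,1]$. On each arc, represent it by Theorem 1(b) with degree $k$ and $L=\lceil\log_2(32k^3/\epsilon)\rceil$, extending the basis by zero. The total number of functions is at most $4n(kL)^{O(1)}+4n+2$. ∎

### B.8 Proofs of Corollaries 1 and 2

For Corollary 1, let $p$ be a best approximation of $u$. The polynomial $p+E_n(u)$ lies between $u$ and $u+2E_n(u)\le3\|u\|_\infty$. After adding $6\epsilon\|u\|_\infty$, it satisfies the hypothesis of Theorem 2.

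For Corollary 2(a), the lower bound holds because $\Phi(s)\in\mathcal W_1$. For the upper bound, Theorem 2 represents

$$\max p-p+2\epsilon(\max p-\min p)$$

with nonnegative coefficients. Hence $\lambda_w$ is nonnegative on it.

For (b), use the trigonometric basis and map $w\in\mathcal W_1$ to $X(w)=(\lambda_w(e^{\mathrm i(j-k)\vartheta}))_{0\le j,k\le n}$. By (a), the image is bounded and so is a polytope. The Carathéodory–Toeplitz theorem states that each positive semidefinite Toeplitz matrix with unit diagonal is the moment matrix of a finitely supported probability measure $\mu$ on the circle. Such a matrix equals $X(\int\Phi\,d\mu)$.

For a unit vector $z$, we have $z^*X(w)z=\lambda_w(g)$, where $g=|\sum_j\bar z_je^{\mathrm ij\vartheta}|^2$ takes values in $[0,n+1]$. Applying (a) to $-g$ gives $z^*X(w)z\ge-2(n+1)\epsilon$.

For (c), put $L=\lfloor\log_2m\rfloor$ and $\mathcal S=\{1,\dots,m\}$. Its first $2^L$ points and its last $2^L$ points are affine images of $\mathcal G_L$. Take one copy of the basis of Theorem 1(a) on the first run. Take another on the last run, restricted to the points not yet covered, and extend both by zero. Together they represent every polynomial of degree at most $n$ that is nonnegative on $\mathcal S$.

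The image of $\mathcal W_1$ under $w\mapsto(\lambda_w(s^j))_{j=1}^n$ contains each point $(i,\dots,i^n)$. It also satisfies every valid inequality of their convex hull, because the slack is such a polynomial. So the image equals the cyclic polytope. ∎

### B.9 Proof of Theorem 3

The basis size follows from Theorem 2 with $n=O(\log T)$ and $\epsilon=1/T$.

**Step 1: Feasibility.** Suppose round $t$ passes the stopping test. Since $\psi(s)\in\mathcal Y$ and truncation contributes at most $2$ in total,

$$\sum_{i<t}a_i(s)x_i-Td(s)\le-\bar a\quad\text{for all }s.$$

Accepting arrival $t$ is therefore feasible.

**Step 2: Approximate weak duality.** Apply Corollary 2(a) to $c^\top\psi$ for unit vectors $c$. The support functions of $\mathcal Y$ and $\operatorname{conv}\psi(\mathcal S)$ differ by at most $8/T$. Thus each $y\in\mathcal Y$ is within distance $8/T$ of $\int\psi\,d\mu$ for some probability measure $\mu$. In particular, $\|y\|_2\le6$, and every admissible $a$ satisfies

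$$\Big|c(a)^\top y-\int a\,d\mu\Big|\le\zeta:=(8G+1)/T.$$

Put $V=\mathbb E[\mathrm{OPT}]/T\le\bar r$. Weak duality for (1) gives, for every $y\in\mathcal D$,

$$
c(d)^\top y+\mathbb E(r_t-c(a_t)^\top y)^+\ge V-2\Lambda\zeta.
$$

Let $\tau$ be the number of rounds that pass the test. Both $y_t$ and the event $\{t\le\tau\}$ are determined before round $t$. Also, $r_tx_t+g_t^\top y_t=c(d)^\top y_t+(r_t-c(a_t)^\top y_t)^+$. Hence

$$
\mathbb E\sum_{t\le\tau}r_tx_t\ge V\,\mathbb E\tau-2\Lambda\zeta T-\mathbb E\sum_{t\le\tau}g_t^\top y_t.\tag{7}
$$

**Step 3: The gradient bound.** Nonexpansiveness of the projection gives, for every $y\in\mathcal D$,

$$
\sum_{t\le\tau}g_t^\top(y_t-y)\le\frac{(6\Lambda)^2}{2\gamma}+\frac{\gamma T(2G)^2}{2}=12\Lambda G\sqrt T.
$$

If $\tau=T$, take $y=0$. Otherwise take $y=\Lambda y^*$, where $y^*\in\mathcal Y$ triggers the stopping test. Since $c(d)^\top y^*\ge\underline d-\zeta$, in both cases

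$$
\sum_{t\le\tau}g_t^\top y\le-(T-\tau)\bar r+\Lambda(T\zeta+\bar a+2).
$$

Substituting into (7) and using $V\le\bar r$ bounds the regret by

$$12\Lambda G\sqrt T+\Lambda(24G+\bar a+5).\qquad∎$$
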